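# Faster 3-Approximations for Minimizing the Radius of a Metric Graph with Shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a metric graph with $n$ vertices and $m\ge n$ edges, we want to add $k$ edges that make its radius as small as possible. The weight of any vertex pair can be evaluated in constant time. Gudmundsson, Sha and Yao obtained a 3-approximation in $O(kn(m+n\log n))$ time. We obtain the same ratio deterministically in $O(k(m+n\log n))$ time.

Our main result is a randomized algorithm with running time $\tilde O(m+n\min\{k,\sqrt m\})$. Its ratio is 3 for polynomially bounded integer weights and $3+1/n$ for real weights. On sparse graphs it takes $\tilde O(n^{3/2})$ time for every $k$, while the previous bound ranges from quadratic to cubic.

The same ratios are achieved in randomized $\tilde O(m/\varepsilon)$ time if $(1+\varepsilon)k$ edges may be added. For geometric graphs in fixed dimension and any fixed $\delta>0$, we achieve ratio $3+\delta$ in randomized $\tilde O(m)$ time with no extra edges.

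**Keywords and phrases** graph augmentation, radius, approximation algorithm, random sampling

## 1 Introduction

This paper asks how quickly one can choose $k$ new edges that bring the radius of a metric graph close to its smallest possible value.

A *metric graph* $G=(V,E,\ell)$ is an undirected graph with a symmetric, non-negative weight function $\ell$ on all vertex pairs, where $\ell(v,v)=0$ and the triangle inequality holds. A *shortcut* is a pair of distinct vertices that is not in $E$. We write $d(u,v)$ for the shortest-path distance in $G$, so $\ell(u,v)\le d(u,v)$. The *eccentricity* of a vertex is its largest distance to another vertex. A vertex of least eccentricity is a *center*, and its eccentricity is the *radius*. We keep the name that Gudmundsson, Sha and Yao [9] use for the following problem.

- PROBLEM: Metric Bounded Cost Minimum Radius Edge Addition (metric BCMR)
- INPUT: A metric graph $G=(V,E,\ell)$ with $n$ vertices, and an integer $1\le k\le n-1$.
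- GOAL: Choose at most $k$ shortcuts whose insertion gives the smallest radius.

The optimal radius is denoted by $R^*$. We assume that it is finite, that is, $G$ has at most $k+1$ components. Put $m=\max\{|E|,n\}$. An evaluation of $\ell$ and an arithmetic operation each take constant time. The notation $\tilde O$ hides factors polylogarithmic in $n$. "With high probability" means with probability at least $1-n^{-c}$, for any desired constant $c$.

**Related results**

The closest work is [9]. It gives a 3-approximation for metric BCMR in $O(kn(m+n\log n))$ time, and we know of no faster algorithm with this ratio. That algorithm runs the farthest-first traversal of Gonzalez [8] once for each of the $n$ possible centers. The same paper shows that ratio $5/3-\epsilon$ is NP-hard when the center is prescribed, and it gives exact algorithms for trees and graphs of bounded treewidth. Johnson and Wang [11] solved the continuous one-shortcut problem on paths in linear time.

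For the diameter, Li, McCormick and Simchi-Levi [12] join $k+1$ farthest-first points by a star. Bilò et al. [3] study this 4-approximation in our model, and they implement it in linear time on trees when $k=O(\sqrt{n/\log n})$. Frati et al. [7] treat general costs and weights.

The $k$-center problem on graphs has near-linear-time approximation algorithms, due to Thorup [14] and to Eppstein, Har-Peled and Sidiropoulos [5]; see also Forster et al. [6]. Radius augmentation has the further difficulty of choosing the center of the star. With an arbitrary center, the usual analysis gives only ratio 4. Finding the best center for given leaves is a discrete 1-center problem, which has conditional quadratic lower bounds [1].

**Our results**

We keep the ratio of [9] and reduce the running time.

1. A deterministic 3-approximation in $O(k(m+n\log n))$ time, for arbitrary real weights (Theorem 2).
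2. A randomized algorithm with running time $\tilde O(m+n\min\{k,\sqrt m\})$ (Theorem 13). It adds at most $k$ shortcuts. Its ratio is 3 for polynomially bounded integer weights and $3+1/n$ for real weights.
3. The ratios of item 2 in randomized $\tilde O(m/\varepsilon)$ time, using at most $(1+\varepsilon)k$ shortcuts, for $0<\varepsilon\le1$ (Theorem 14).
4. A randomized $(3+\delta)$-approximation with $k$ shortcuts in $\tilde O(m)$ time, for fixed $\delta>0$ and metrics of constant doubling dimension (Theorem 6).

The randomized guarantees hold with high probability. The second result is the main one. Its algorithm does not look for a center that is close to all leaves. It keeps many imperfect centers, and it learns where to place new leaves from the vertices that a random one of them fails to reach.

**Paper organization**

Section 2 contains the deterministic algorithm. Section 3 passes to a decision problem and handles small $k$ and geometric graphs. Section 4 proves the main result, and Section 5 treats extra shortcuts. Four supporting proofs appear in the appendices.

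## 2 Deterministic 3-approximation algorithm

All our solutions are stars. For $s\in V$ and $P\subseteq V$, the *star* $(s,P)$ adds the pairs $(s,p)$ with $p\in P$, skipping loops and existing edges. It uses at most $|P|$ shortcuts. Let $D_{s,P}(x)$ be the distance from $s$ to $x$ in the augmented graph. Then
$$D_{s,P}(x)\le d(s,x)\qquad\text{and}\qquad D_{s,P}(x)\le \ell(s,p)+d(p,x)\quad\text{for all }p\in P.$$
The *value* of the star is $\max_x D_{s,P}(x)$. It bounds the radius from above, and one run of Dijkstra's algorithm computes it. We also write
$$f(s,P)=\max_{p\in P}\ell(s,p),\qquad d(s,P)=\min_{p\in P}d(s,p).$$

The analysis uses a standard decomposition of an optimal solution; compare [7, 9, 12].

▶ **Lemma 1.** *There are a vertex $s^*$ and a partition of $V$ into at most $k+1$ clusters with the following properties. Each cluster $C$ has a root $c\in C$ such that $\ell(s^*,c)+d(c,x)\le R^*$ for all $x\in C$, and $s^*$ is one of the roots.*

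**Proof.** Let $s^*$ be a center of an optimally augmented graph, and let $T$ be a shortest-path tree rooted at $s^*$. Deleting the shortcuts from $T$ leaves at most $k+1$ rooted subtrees, which we take as the clusters. If $x$ lies in the subtree with root $c$, then the path in $T$ from $s^*$ to $x$ passes through $c$. The part before $c$ has weight at least $\ell(s^*,c)$ by the triangle inequality. The part after $c$ lies in $G$. ◀

We fix such a partition, which the algorithms do not know. For a cluster $C$ with root $c$, put $w(C)=\ell(s^*,c)$ and $\operatorname{diam}(C)=\max_{x,x'\in C}d(x,x')$. For every $R\ge R^*$, Lemma 1 gives
$$\ell(s^*,x)\le R\quad\text{and}\quad \ell(x,x')\le 2R\qquad\text{for all }x,x'\in V, \tag{1}$$
$$\operatorname{diam}(C)\le 2R-2w(C)\le 2R\qquad\text{for every cluster }C. \tag{2}$$

One farthest-first traversal turns out to be enough, provided that the center is chosen afterwards.

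**Algorithm 1** LeavesFirst($G,k$)

1. Choose any vertex $p_0$. For $i=1,\dots,k$, let $p_i$ be a vertex outside $\{p_0,\dots,p_{i-1}\}$ that is farthest from this set in $G$.
2. Put $P'=\{p_0,\dots,p_{k-1}\}$ and $P=P'\cup\{p_k\}$.
3. Find $s_1\in V$ minimizing $f(s_1,P')$.
4. Find $s_2\in V$ minimizing $\max\{f(s_2,P),d(s_2,P)\}$. Let $q\in P$ be nearest to $s_2$ in $G$.
5. Return whichever of $(s_1,P')$ and $(s_2,P\setminus\{q\})$ has smaller value.

▶ **Theorem 2.** *Algorithm 1 computes a 3-approximation for metric BCMR in $O(k(m+n\log n))$ time.*

**Proof.** Suppose first that $p_i$ and $p_j$ lie in one cluster for some $i<j$. By (2) and the choice of $p_j$, every vertex is within distance $2R^*$ of $\{p_0,\dots,p_{j-1}\}\subseteq P'$. By (1), $f(s_1,P')\le f(s^*,P')\le R^*$. So the first star has value at most $3R^*$.

Otherwise there are exactly $k+1$ clusters, and each contains one vertex of $P$. Every vertex is then within distance $2R^*$ of $P$. Since $s^*$ is a root, $d(s^*,P)\le R^*$. Hence $f(s_2,P)\le R^*$ and $d(s_2,q)\le R^*$. The second star reaches every vertex of $P$ within distance $R^*$, so its value is at most $3R^*$.

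The algorithm makes $O(k)$ runs of Dijkstra's algorithm and $O(nk)$ further evaluations of $\ell$. ◀

## 3 The decision problem

We follow the threshold approach of Hochbaum and Shmoys [10]. An *$\alpha$-decider* receives a number $R\ge0$. It either returns a star of value at most $\alpha R$ within the allowed number of shortcuts, or it reports failure. When $R\ge R^*$, it must succeed with probability at least $1/2$. The next lemma is proved in Appendix A.

▶ **Lemma 3.** *Suppose that an $\alpha$-decider with $3\le\alpha\le4$ runs in time $T\ge m$. Then in $\tilde O(T)$ time we can find, with high probability, a star of value at most $(\alpha+1/n)R^*$. If all values of $\ell$ are polynomially bounded integers, we can find one of value at most $\alpha R^*$.*

A decider can check the value of its own output, and it can report failure when it exceeds its time bound or cannot carry out a step. **We therefore assume $R\ge R^*$ when analyzing deciders.** By Theorem 2 we may also assume that $n$ exceeds a suitable constant.

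Write $B(v)=\{x:d(v,x)\le R\}$ and $B(P)=\bigcup_{p\in P}B(p)$. Every cluster is contained in the ball $B(c)$ around its root.

A *net* is a set $N\subseteq V$ whose vertices have pairwise distances greater than $2R$ in $G$, and such that $d(x,N)\le2R$ for all $x\in V$. By (2), a net has at most one vertex in each cluster. The following is [5, Lemma 2.4], up to the treatment of ties. Appendix B recalls the argument.

▶ **Lemma 4** ([5]). *A net can be computed in $\tilde O(m)$ expected time.*

▶ **Lemma 5.** *There is a 3-decider that uses at most $k$ shortcuts and runs in $\tilde O(m+nk)$ time.*

**Proof.** Compute a net $N$, allowing twice the expected time. If $|N|\le k$, put $S=V$. If $|N|=k+1$, put $S=B(N)$. In the latter case every cluster meets $N$, so $s^*\in S$ in both cases.

Choose $s\in S$ minimizing $f(s,N)$. By (1), $f(s,N)\le R$. If $|N|\le k$, return $(s,N)$. Otherwise return $(s,N\setminus\{q\})$, where $q\in N$ satisfies $d(s,q)\le R$. Every vertex of $N$ is reached within distance $R$, so the value is at most $3R$. ◀

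The term $nk$ comes only from the choice of $s$, and it disappears in low dimension.

▶ **Theorem 6.** *Fix $\delta>0$ and suppose that $\ell$ has constant doubling dimension, as it does for geometric graphs in fixed dimension. In $\tilde O(m)$ time we can compute, with high probability, a $(3+\delta)$-approximation for metric BCMR.*

**Proof.** We may assume $\delta\le1$ and $n\ge2/\delta$. In the proof of Lemma 5, greedily select a maximal set $N'\subseteq N$ whose pairwise $\ell$-values exceed $\delta R/2$. By (1) and the doubling property, $|N'|=O(1)$. Thus both $N'$ and a vertex $s\in S$ minimizing $f(s,N')$ are found in $O(n)$ time. By maximality, $f(s,N)\le R+\delta R/2$. This gives a $(3+\delta/2)$-decider, and Lemma 3 applies. ◀

## 4 An $\tilde O(n\sqrt m)$ time algorithm

We now remove the dependence on $k$ for arbitrary metrics. The algorithm grows a set $P$ of leaves, and its aim is never to place two of them in one cluster. It tries a random center from a set of candidates (Section 4.1). Then it either covers the unreached vertices with the remaining shortcuts, or finds a vertex that very probably belongs to a new cluster (Section 4.2). Section 4.3 combines these steps.

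Throughout, let
$$h=\lceil120\ln n\rceil\qquad\text{and}\qquad\gamma=8h^4.$$
All samples are uniform and independent. A subroutine *errs* if it violates its stated guarantee or time bound. The subroutines of Lemmas 7, 8, 9 and 11 each err with probability $\tilde O(n^{-9})$, and we omit this qualification from their statements.

### 4.1 Candidate centers

Say that $x$ is *far* from $s$ if $\ell(s,x)>R$. By (1), no vertex is far from $s^*$. For an integer $y\ge1$, a nonempty set $A\subseteq V$ is *$y$-balanced* if every vertex of $V$ is far from at most $|A|/y$ members of $A$.

A balanced set is found by sampling and pruning, in the spirit of Clarkson's method [4]. Appendix C gives the proof.

▶ **Lemma 7.** *Given $S\subseteq V$ and $y$, in $\tilde O(ny)$ time we can compute a set $A\subseteq S$ that is empty or $y$-balanced. If $s^*\in S$, then $s^*\in A$.*

A random member of a balanced set may still be far from the leaves of about $k/y$ clusters. To improve on this, we use the slack in (2). The roots of clusters of large diameter are close to $s^*$. If there are many such clusters, a random sample contains one of their roots.

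▶ **Lemma 8.** *Given an integer $1\le\tau\le n$, in $\tilde O(n^2/\tau)$ time we can compute numbers $e(v)\ge f(v,V)$, for all $v\in V$, such that at most $\tau$ clusters $C$ satisfy*
$$e(s^*)+\operatorname{diam}(C)>3R. \tag{3}$$

**Proof.** We estimate eccentricities through a sample, as is common in diameter algorithms such as [13]. Sample a set $Q$ by drawing $\lceil n/\tau\rceil h$ vertices, and put
$$e(v)=\min_{q\in Q}\bigl(\ell(v,q)+f(q,V)\bigr).$$
This takes $\tilde O(n^2/\tau)$ time. The triangle inequality gives $e(v)\ge f(v,V)$.

If there are at most $\tau$ clusters, we are done. Otherwise consider the $\tau+1$ clusters with the smallest values $w(C)$. Except with probability $\exp(-h)$, the set $Q$ contains the root $q$ of one of them. Put $a=\ell(s^*,q)$. At most $\tau$ clusters have $w(C)<a$.

By (1), $f(q,V)\le a+R$, and so $e(s^*)\le R+2a$. By (2), a cluster with $w(C)\ge a$ has diameter at most $2R-2a$. Such a cluster does not satisfy (3). ◀

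Call a cluster *wide* if it satisfies (3). The algorithm does not know $e(s^*)$, but it can still restrict itself to candidates whose estimates are no larger.

▶ **Lemma 9.** *Given the numbers $e(v)$, an integer $y\ge1$ and a set $S$ containing $s^*$, in $\tilde O(ny)$ time we can compute a $y$-balanced set $A\subseteq S$ such that $f(s,V)\le e(s^*)$ for every $s\in A$.*

**Proof.** Sort $S$ by nondecreasing $e(v)$, and let $S_i$ consist of the first $i$ vertices. Lemma 7 returns the empty set on $S_0$ and a nonempty set on $S_{|S|}$. Perform a binary search, keeping a lower index whose call returned the empty set and an upper index whose call returned a nonempty set. This requires no monotonicity. After $O(\log n)$ calls the two indices are $i-1$ and $i$.

Output the set $A$ that was returned for $S_i$. Since the call on $S_{i-1}$ returned the empty set, $s^*\notin S_{i-1}$. Hence every $s\in S_i$ satisfies $f(s,V)\le e(s)\le e(s^*)$. ◀

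Given a set $P$ of leaves, call a cluster *occupied* if it meets $P$. An occupied cluster $C$ is *spoiled* by $s$ if
$$\ell(s,p)+\operatorname{diam}(C)>3R\qquad\text{for all }p\in P\cap C.$$
Let $U(s,P)=\{x:D_{s,P}(x)>3R\}$ be the set of unreached vertices. An occupied cluster can meet $U(s,P)$ only if it is spoiled by $s$. By (1), $U(s,P)$ is disjoint from $P$.

▶ **Lemma 10.** *Fix $P$ and a $y$-balanced set $A$, and draw $s$ from $A$. The expected number of clusters spoiled by $s$ is at most $(k+1)/y$. It is at most $\tau/y$ if the guarantees of Lemmas 8 and 9 hold for $e$ and $A$.*

**Proof.** Fix a vertex $p\in P\cap C$ in each occupied cluster $C$. By (2), $C$ can be spoiled only if $p$ is far from $s$, which has probability at most $1/y$. This proves the first bound. In the second case $\ell(s,p)\le e(s^*)$, so only the at most $\tau$ wide clusters can be spoiled. ◀

### 4.2 Covering the unreached vertices

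Spoiled clusters are rare, but one of them may contain most of the unreached vertices. The next lemma either covers the unreached vertices or finds a subset in which no cluster has a large share. Its proof, in Appendix D, is related to the sampling used in parallel set cover algorithms [2].

▶ **Lemma 11.** *Given a nonempty set $U\subseteq V$ and an integer $0\le\sigma\le2n$, in $\tilde O(m)$ time we can compute one of the following:*

**(a)** *a set $Z\subseteq V$ with $|Z|\le\sigma$ and $U\subseteq B(Z)$;*

**(b)** *a nonempty set $U'\subseteq U$ with $|B(v)\cap U'|\le\dfrac{\gamma}{\sigma+1}|U'|$ for every $v\in V$.*

Suppose that $U=U(s,P)$. In case (a) the star $(s,P\cup Z)$ has value at most $3R$, because $\ell(s,z)\le2R$ for every $z$ by (1). In case (b), every cluster is contained in a ball, so a random vertex $x$ of $U'$ satisfies
$$\Pr[x\in C]\le\frac{\gamma}{\sigma+1}\qquad\text{for every cluster }C. \tag{4}$$

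### 4.3 The decision algorithm

Put $\tau=\lceil\sqrt m\rceil\le n$ and $y=16\gamma h\tau$.

**Algorithm 2** RandomCenters($G,k,R$)

1. Let $P$ be a net. Compute the numbers $e(v)$ by Lemma 8.
2. Compute $A$ by Lemma 9 with $S=V$.
3. While $|P|\le k$:
   - (i) Put $\sigma=k-|P|$. Draw $s$ from $A$ and compute $U=U(s,P)$.
   - (ii) If $|U|\le\sigma$, return $(s,P\cup U)$.
   - (iii) Apply Lemma 11 to $U$ and $\sigma$. In case (a), return $(s,P\cup Z)$.
   - (iv) In case (b), draw a vertex from $U'$ and add it to $P$.
4. Compute $A'$ by Lemma 9 with $S=B(P)$. Draw $s$ from $A'$, choose $q\in P$ with $d(s,q)\le R$, and return $(s,P\setminus\{q\})$.

▶ **Lemma 12.** *With probability at least $7/8-o(1)$, Algorithm 2 returns a star with at most $k$ shortcuts and value at most $3R$.*

**Proof.** There are $O(n)$ subroutine calls, so the probability that one of them errs is $o(1)$. For the analysis, stop the execution at the first such error. A star returned in Step 3 uses at most $|P|+\sigma=k$ shortcuts and has value at most $3R$.

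Say that a *collision* occurs if Step 3(iv) draws a vertex of an occupied cluster. Condition on everything that happened before an iteration with parameter $\sigma$. A collision requires the new vertex to lie in a cluster spoiled by $s$. If $s$ spoils $g$ clusters, this has probability at most $g\gamma/(\sigma+1)$ by (4). The vertex $s$ is a fresh sample from $A$, so Lemma 10 bounds the probability of a collision in this iteration by
$$\frac{\tau}{y}\cdot\frac{\gamma}{\sigma+1}.$$
The parameter $\sigma$ decreases by one in each iteration. The probability of any collision is therefore at most
$$\frac{\tau\gamma}{y}\sum_{\sigma=0}^{k-1}\frac1{\sigma+1}\le\frac{\tau\gamma h}{y}=\frac1{16}.$$

Now suppose that Step 4 is reached without a collision. The initial net has at most one vertex per cluster, so $P$ consists of $k+1$ vertices in distinct clusters. Thus every cluster is occupied. In particular $s^*\in B(P)$, and Lemma 9 applies. By Lemma 10, the final $s$ spoils some cluster with probability at most $\tau/y\le1/16$.

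If it spoils none, every cluster other than that of $q$ is reached within distance $3R$ through its own leaf. Every vertex $x$ in the cluster of $q$ satisfies $d(s,x)\le d(s,q)+2R\le3R$. The returned star has $k$ leaves, as required. ◀

#### 4.3.1 Running time

By Markov's inequality, the net is found in $\tilde O(m)$ time with probability at least $15/16$. If no subroutine errs, the rest of Steps 1, 2 and 4 takes $\tilde O(n^2/\tau+ny+m)$ time, and each iteration of Step 3 takes $\tilde O(m)$ time.

It remains to bound the number of iterations. Let $\sigma_0$ be the first value of $\sigma$. If $\sigma_0<16n/y$, there are at most $16n/y+1$ iterations.

Suppose instead that $\sigma_0\ge16n/y$. For each vertex $x$, fix a net vertex $p(x)$ with $d(x,p(x))\le2R$. The vertex $x$ is unreached only if $p(x)$ is far from $s$. Hence $\mathbb E|U|\le n/y$ in the first iteration. By Markov's inequality, that iteration returns in Step 3(ii) with probability at least $15/16$.

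With probability at least $7/8-o(1)$, the total time is therefore
$$\tilde O\left(\frac{n^2}{\tau}+ny+m\left(\frac ny+1\right)\right)=\tilde O(n\sqrt m),$$
where we used $n\le m\le n^2$. We cut the algorithm off at this bound. By Lemma 12 it then succeeds with probability at least $3/4-o(1)\ge1/2$, so it is a 3-decider.

Use this decider when $k>\sqrt m$, and the one from Lemma 5 otherwise. Lemma 3 now yields our main result.

▶ **Theorem 13.** *Metric BCMR has a randomized algorithm with running time $\tilde O(m+n\min\{k,\sqrt m\})$ that, with high probability, returns at most $k$ shortcuts giving radius at most $(3+1/n)R^*$. If all values of $\ell$ are polynomially bounded integers, the radius is at most $3R^*$.*

## 5 Near-linear time with extra shortcuts

Algorithm 2 adds one leaf at a time because it cannot afford a collision. If a few extra shortcuts are allowed, it can add leaves in batches. We still compare with the optimum $R^*$ for $k$ shortcuts.

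Let $0<\varepsilon\le1$. If $\varepsilon k<1$, the decider of Lemma 5 already takes $\tilde O(m/\varepsilon)$ time. So assume $\varepsilon k\ge1$, and put
$$K=\lfloor(1+\varepsilon)k\rfloor,\qquad\eta=\varepsilon/48,\qquad y=\lceil32\gamma h/\varepsilon\rceil.$$
Here $P$ is a list, and $|P|$ counts its entries with repetitions.

**Algorithm 3** BatchedLeaves($G,k,R,\varepsilon$)

1. Let $P$ be empty. Compute a $y$-balanced set $A$ by Lemma 7 with $S=V$.
2. While $|P|\le K$:
   - (i) Put $\sigma=K-|P|$. Draw $s$ from $A$ and compute $U=U(s,P)$. If $U$ is empty, return $(s,P)$.
   - (ii) Apply Lemma 11 to $U$ and $\sigma$. In case (a), return $(s,P\cup Z)$.
   - (iii) In case (b), append $j=\lceil\eta(\sigma+1)/\gamma\rceil$ samples from $U'$ to $P$.
3. Report failure.

As before, we stop at the first subroutine error, which occurs with probability $o(1)$. A returned star has at most $K$ shortcuts and value at most $3R$.

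Call an entry of $P$ *redundant* if an earlier entry lies in the same cluster. Since $j\le\sigma+1$, the list has exactly $K+1$ entries if Step 3 is reached. At least $K-k=\lfloor\varepsilon k\rfloor\ge\varepsilon k/2$ of them are then redundant.

The $i$th entry, if it is drawn, belongs to an iteration with $\sigma+1\ge K+2-i$. By (4), it shares a cluster with an earlier entry of its own batch with probability at most $(j-1)\gamma/(\sigma+1)\le\eta$. To share a cluster with an entry of a previous batch, it must lie in a spoiled cluster. By (4) and the first bound of Lemma 10, this has probability at most $(k+1)\gamma/(y(K+2-i))$. The expected number of redundant entries is therefore at most
$$\eta(K+1)+\frac{(k+1)\gamma h}{y}\le\frac{\varepsilon k}{16}+\frac{\varepsilon k}{16}=\frac{\varepsilon k}{8},$$
using $K+1\le3k$ and $k+1\le2k$. By Markov's inequality, Step 3 is reached with probability at most $1/4$.

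Each iteration that does not return multiplies $\sigma+1$ by at most $1-\eta/\gamma$. There are thus $\tilde O(1/\varepsilon)$ iterations, each taking $\tilde O(m)$ time. Step 1 takes $\tilde O(n/\varepsilon)$ time. Algorithm 3 is therefore a 3-decider, and Lemma 3 gives the following.

▶ **Theorem 14.** *For any metric graph and any $0<\varepsilon\le1$, in $\tilde O(m/\varepsilon)$ time we can find, with high probability, at most $(1+\varepsilon)k$ shortcuts giving radius at most $(3+1/n)R^*$. If all values of $\ell$ are polynomially bounded integers, the radius is at most $3R^*$.*

## A Proof of Lemma 3

We perform a binary search over an evenly spaced grid of polynomially many values. The grid starts at 0, and its largest value is at least $R^*$. At each tested value we run the decider $O(\log n)$ times. With high probability, every tested value $R\ge R^*$ produces a success. The search then ends with a star of value at most $\alpha R$, where $R$ is at most the least grid value that is not below $R^*$.

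If the weights are integers bounded by $W=n^{O(1)}$, use the grid $0,1,\dots,nW$. It contains $R^*$, so the value is at most $\alpha R^*$.

For real weights, let $b\ge0$ be the least number such that the edges of $G$ of weight at most $b$ leave at most $k+1$ components. Kruskal's algorithm finds $b$ in $\tilde O(m)$ time. Choose any vertex $v$ and put $\lambda=\max\{b,f(v,V)/2\}$.

By Lemma 1, every vertex is joined to its root by edges of weight at most $R^*$, so $b\le R^*$. With (1) this gives $\lambda\le R^*$. Joining $v$ to one vertex of each other component gives a star with at most $k$ shortcuts and value at most $f(v,V)+(n-1)b$. Hence
$$\lambda\le R^*\le(n+1)\lambda.$$
If $\lambda=0$, this star is optimal. Otherwise use the multiples of $\lambda/(4n)$ in $[0,(n+1)\lambda]$ as the grid. The resulting value is at most $\alpha(R^*+\lambda/(4n))\le(\alpha+1/n)R^*$. ◀

## B Proof of Lemma 4

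The argument is that of [5]. Start with $N=\emptyset$, and maintain the labels $d(v,N)$, which are initially infinite. Call a vertex *uncovered* if its label exceeds $2R$. While uncovered vertices exist, add a random one to $N$. Update the labels by a run of Dijkstra's algorithm that scans only the vertices whose labels decrease. The final set is a net.

Fix $v$, and let $S_v$ be the set of uncovered vertices $u$ with $d(u,v)<d(v,N)$. This set only shrinks. The label of $v$ decreases exactly when the new vertex belongs to $S_v$. Given that event, the new vertex is uniform in $S_v$, and only vertices strictly closer to $v$ can remain in $S_v$. So $|S_v|$ is at least halved with probability at least $1/2$. Each vertex is therefore scanned $O(\log n)$ times in expectation, which gives $\tilde O(m)$ expected time. ◀

## C Proof of Lemma 7

Start with $A=S$, and stop whenever $A$ is empty. The procedure works in passes. A pass performs the following test for each $x\in V$ in turn.

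> Draw $2yh$ samples from the current set $A$. If $x$ is far from at least $h/2$ of the samples, scan $A$ and delete every member from which $x$ is far.

If a pass keeps more than half of the members with which it started, return $A$. Otherwise begin another pass. There are at most $\lfloor\log_2n\rfloor+1\le h$ passes. The vertex $s^*$ is never deleted, because no vertex is far from it.

Consider one test, and let $\beta$ be the fraction of the current members from which $x$ is far. Chernoff bounds give the following.

- If $\beta>1/(2y)$, the expected count exceeds $h$, and the scan is skipped with probability at most $\exp(-h/8)$.
- If $\beta\le1/(8y)$, the expected count is at most $h/4$, and a scan takes place with probability at most $\exp(-h/12)$.

Both probabilities are at most $n^{-10}$, and there are at most $nh$ tests. Except with probability $hn^{-9}$, neither event ever occurs. Assume that this is the case.

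Suppose that the procedure returns a nonempty set $A$, and that its last pass started with $a<2|A|$ members. After its test in that pass, each vertex $x$ is far from at most $a/(2y)$ members. Later deletions cannot increase this number. Since $a/(2y)<|A|/y$, the set $A$ is $y$-balanced.

Sampling takes $O(nyh^2)$ time in total. Each scan deletes more than a $1/(8y)$ fraction of the members that it examines, so all scans together take $O(ny)$ time. ◀

## D Proof of Lemma 11

Put $t=\lfloor\sigma/(2h^3)\rfloor$. If $t=0$, then $\sigma+1\le2h^3\le\gamma$, and $U'=U$ satisfies (b). So assume $t\ge1$.

Start with $Z=\emptyset$ and $X=U$. The procedure maintains $X=U\setminus B(Z)$ and works in passes. A pass sets $H=V$ and repeats the following round until $H$ is empty.

1. Draw $2th$ vertices from $H$, add them to $Z$, and update $X$. If $X$ is empty, return $Z$.
2. Draw $t$ vertices from $X$, forming a set $Y$. Replace $H$ by $H\cap B(Y)$.

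If a pass ends with $X$ more than half as large as at its start, return $U'=X$. Otherwise begin another pass. There are at most $h$ passes.

*Number of rounds.* A vertex $x\in X$ with $|B(x)\cap H|>|H|/(2t)$ survives Step 1 with probability at most $\exp(-h)$. Assume that no such vertex ever survives. Then Step 2 leaves at most $t\cdot|H|/(2t)=|H|/2$ vertices in $H$. A pass thus has at most $h$ rounds, and there are at most $h^2$ rounds overall. It follows that $|Z|\le2th^3\le\sigma$, so a returned set $Z$ satisfies (a). Each round needs two multi-source runs of Dijkstra's algorithm and $O(n)$ further time, so the total time is $\tilde O(m)$.

*Property (b).* A vertex $v\in H$ with $|B(v)\cap X|>(h/t)|X|$ is deleted in Step 2 only if $Y$ misses $B(v)$. This has probability at most $\exp(-h)$. Assume that it never happens.

Suppose that $U'$ is returned, and let $u<2|U'|$ be the size of $X$ at the start of the last pass. Every vertex $v\in V$ was deleted from $H$ during that pass. At that moment $|B(v)\cap X|\le(h/t)u$, and $X$ only shrinks afterwards. Since $\sigma+1\le2h^3(t+1)\le4h^3t$, we obtain
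$$|B(v)\cap U'|\le\frac{2h}{t}|U'|\le\frac{8h^4}{\sigma+1}|U'|=\frac{\gamma}{\sigma+1}|U'|.$$

If either assumption fails, the first failure occurs within the first $h^2$ rounds. A union bound over these rounds and all vertices bounds the error probability by $2nh^2\exp(-h)=O(n^{-9})$. ◀
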